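\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Beyond stationary points: implicit bias in training\\ linear tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

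\begin{document}
\maketitle

\begin{abstract}
We study gradient flow on linear tensor networks for separable classification. For $L$-layer orthogonally decomposable networks, Yun, Krishnan, and Mobahi showed that the flow finds a stationary point of an $\ell_{2/L}$ max-margin problem, provided that the gradient with respect to the linear coefficients converges in direction. They left the removal of this hypothesis open. We prove that it holds on every separable dataset and at every depth. We then strengthen the conclusion. For $L=2$, the limit is a global minimizer, and we identify the limit of the dual variables. For $L\ge3$ and almost every dataset, the limit is almost surely a strict local minimizer, with no more active components than support vectors, and every local minimizer is reached with positive probability. An example shows that the restriction to almost every dataset is necessary. For arbitrary linear tensor networks on almost every dataset, we show that a flow which fits the data almost surely converges in direction to a second-order KKT point of the margin problem.
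\end{abstract}

\section{Introduction}
A separable dataset admits infinitely many perfect classifiers, and the training algorithm decides which one a neural network learns. Linear networks are a convenient place to study this choice, since their architecture changes the outcome of training without changing the class of functions they represent.

A well-known example is the bias of deep diagonal and convolutional networks towards a small $\ell_{2/L}$ quasi-norm, where $L$ is the depth \citep{gunasekar18}. \citet{yun21} placed both architectures in the class of orthogonally decomposable linear tensor networks. Their main classification result (Theorem~2 there) says that gradient flow on such a network converges in direction to a stationary point of an $\ell_{2/L}$ max-margin problem.

Two gaps in this result motivate our paper. The first is a \emph{convergence assumption}: the gradient with respect to the linear coefficients must converge in direction. The conference version claimed that this was unnecessary. The corrected version withdraws the claim and poses it as a problem \citep[Remark~1]{yun21}. The second gap is that \emph{stationarity does not imply sparsity}. For a diagonal network with $L\ge3$ and one data point in $\R^d$ without zero entries, each of the $2^d-1$ nonempty supports carries a stationary point. Only the $d$ points with one nonzero entry are local minimizers. General results on homogeneous networks also stop at first-order conditions \citep{lyu20,ji20}. \citet{vardi22} showed that the limit can fail to be a local optimum, and asked whether their counterexamples for linear networks, among others, can be made to occur with constant probability under random initialization.

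\subsection{Summary of our contributions}
We \textbf{prove the convergence assumption} and \textbf{replace stationarity by local optimality}.
\begin{itemize}
\item For any linear tensor network and almost every dataset, we show that once the loss drops below one, the dual variables converge and the limit direction is almost surely a \emph{second-order} KKT point (Theorem~\ref{thm:general}).
\item For orthogonally decomposable networks, we prove convergence of the dual variables on \emph{every} separable dataset, under a weaker initialization condition than that of \citet{yun21}. This solves their problem. For $L=2$, we also determine the dual limit and the growth exponent of every component (Theorem~\ref{thm:dual}).
\item For the same networks with $L\ge3$ and almost every dataset, we show that the limits which occur with positive probability are \emph{exactly the local minimizers} of the $\ell_{2/L}$ problem. These are strict and sparse, and together they have probability one (Theorem~\ref{thm:local}).
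\item We give a dataset on which an open set of initializations leads to a point that is not a local minimizer (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Problem settings and related works}
We write $[n]=\{1,\dots,n\}$, $\odot$ for the entry-wise product, and $\Delta$ for the probability simplex in $\R^n$. The restriction of a vector $z$ to an index set $T$ is $z_T$. We regard $\C^m$ as a real Euclidean space with $\ip{a}{b}=\mathrm{Re}\sum_j\overline{a_j}b_j$. ``Almost every'' and ``null'' refer to Lebesgue measure.

\subsection{Problem settings}
The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\in[n]$, and $X\in\R^{n\times d}$ has rows $x_i^T$. We fix the labels and assume separability: $y_ix_i^Tz\ge\gamma>0$ for some unit vector $z$ and all $i$. Nothing is assumed about the rank of $X$. For a network $f(x;\Theta)=x^T\beta(\Theta)$, put
\[
f_i(\Theta)=y_if(x_i;\Theta),\qquad \cL(\Theta)=\sum\nolimits_ie^{-f_i(\Theta)},\qquad q_i=e^{-f_i(\Theta)}/\cL(\Theta).
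\]
We study the gradient flow $\dot\Theta=-\nabla\cL(\Theta)$ and call $q\in\Delta$ the \emph{dual variable}. The gradient of the loss with respect to $\beta$, denoted $X^Tr$ by \citet{yun21}, equals $-\cL\sum_iq_iy_ix_i$. The sum has norm at least $\gamma$. Hence \emph{if $q(t)$ converges, then $X^Tr(t)$ converges in direction}.

\subsection{Related works}
\textbf{Homogeneous networks.}~~
\citet{lyu20} and \citet{ji20} prove directional convergence to a first-order KKT point of the margin problem in parameter space. Recent extensions to other optimizers also give first-order conclusions \citep{tsilivis24,gronich26,jacobs26}. \citet{vardi22} obtain local or global optimality for fully-connected linear networks, and for certain two-layer networks under conditions on the limit itself. For general deep linear networks they obtain optimality in each layer separately.

\textbf{Diagonal and convolutional networks.}~~
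\citet{gunasekar18} assume convergence of the loss and of the directions of the parameters and of $X^Tr$. \citet{yun21} keep only the last assumption. For linear predictors, convergence of $\sum_iq_iy_ix_i$ is proved by \citet{ji21}. Two parts of our Theorem~\ref{thm:dual} are already accessible. For $L\ge3$, stationarity alone follows in a few lines from the results on homogeneous networks. For two-layer diagonal networks, $\ell_1$ optimality can be obtained from their mirror flow structure \citep{moroshko20,pesme24}. That structure is missing for the complex Fourier components of a convolutional network (Remark~\ref{rem:mirror}). We know of no earlier proof that the dual variables of these networks converge on arbitrary separable data.

\textbf{Avoidance of saddle points.}~~
Gradient methods almost surely avoid strict saddles of a fixed smooth function \citep{lee16,panageas17}, and \citet{davis22} prove an analogue for proximal methods on nonsmooth functions. Our saddles lie at infinity, and the normalized flow follows a smoothed margin whose curvature diverges, so these results do not apply directly. We combine the classical invariant cone argument with a separation of fast and slow variables in the spirit of \citet{fenichel79}. Our use of Sard's theorem to get generic optimality conditions follows \citet{spingarn79}.

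\section{Tensor formulation and max-margin problems}
We use the formulation of \citet{yun21}. Let $L\ge2$, and let $\tM$ be a linear map from $\R^d$ to $\R^{k_1\times\dots\times k_L}$. The \emph{linear tensor network} with parameters $\Theta=(v_1,\dots,v_L)$, $v_l\in\R^{k_l}$, is
\[
f(x;\Theta)=\ip{\tM(x)}{v_1\otimes\dots\otimes v_L}.
\]
Linear fully-connected, diagonal, and convolutional networks all have this form.

\textbf{The problem in parameter space.}~~
Consider
\begin{equation}\label{eq:param}
\text{minimize}\quad\tfrac12\|\Theta\|^2\quad\text{subject to}\quad f_i(\Theta)\ge1,\ \ i\in[n].
\end{equation}
A feasible $\Theta$ has \emph{support vectors} $I=\{i:f_i(\Theta)=1\}$. It is a \emph{KKT point} if $\Theta=\sum_{i\in I}\lambda_i\nabla f_i(\Theta)$ for some $\lambda_i\ge0$; we set $\lambda_i=0$ outside $I$. A KKT point is \emph{regular} if the gradients $\nabla f_i(\Theta)$, $i\in I$, are linearly independent and $\lambda_i>0$ for all $i\in I$. A regular KKT point is \emph{second-order} if
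\begin{equation}\label{eq:second}
\sum\nolimits_i\lambda_i\nabla^2f_i(\Theta)[z,z]\le\|z\|^2\quad\text{for all } z\in\cT:=\{z:\nabla f_i(\Theta)^Tz=0,\ i\in I\}.
\end{equation}
We rely on the following known result.

\begin{fact}[{\citealp[Theorem~4.1]{lyu20}; \citealp[Theorems~3.1 and~4.1]{ji20}}]\label{fact}
Let the $f_i$ be homogeneous polynomials of degree $L$, and suppose $\cL(\Theta(t_0))<1$. Then $\cL\to0$, $\|\Theta\|\to\infty$, and $\tilde\gamma:=\log(1/\cL)/\|\Theta\|^L$ is nondecreasing for $t\ge t_0$. Moreover, $\Theta/\|\Theta\|$ and $-\nabla\cL/\|\nabla\cL\|$ converge to the same limit.
\end{fact}

Since $\min_if_i\ge\log(1/\cL)$, the limit has positive margin. Let $\Theta^\infty$ be its multiple with $\min_if_i(\Theta^\infty)=1$. Any limit point $p$ of $q(t)$ is supported on the support vectors of $\Theta^\infty$. By Euler's identity, $\sum_ip_i\nabla f_i(\Theta^\infty)$ has inner product $L$ with $\Theta^\infty$. It is therefore nonzero, and by Fact~\ref{fact} it is parallel to $\Theta^\infty$. Thus
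\begin{equation}\label{eq:mult}
\Theta^\infty\text{ is a KKT point with multiplier }\lambda=\|\Theta^\infty\|^2p/L,\text{ for every limit point $p$ of $q(t)$}.
\end{equation}

\textbf{Orthogonally decomposable networks.}~~
Our main results concern the following class.
\begin{assumption}[\citealp{yun21}]\label{assm}
There are $S\in\C^{m\times d}$ of full column rank and $U_l\in\C^{k_l\times m}$ with orthonormal columns $U_{l,1},\dots,U_{l,m}$ such that $\tM(x)=\sum_{j=1}^m(Sx)_j\,U_{1,j}\otimes\dots\otimes U_{L,j}$ for all $x\in\R^d$.
\end{assumption}
We discard terms that vanish identically, so no row of $S$ is zero. The indices $j\in[m]$ are called \emph{components}. Define
\[
\eta_l=U_l^Tv_l,\qquad\rho=\eta_1\odot\dots\odot\eta_L,\qquad a_i=y_i\overline{Sx_i},\qquad u(p)=\sum\nolimits_ip_ia_i\quad(p\in\R^n).
\]
Then $\beta=S^T\rho$ and $f_i=\ip{a_i}{\rho}$. Along the flow we write $u=u(q)$ and $\rho^\infty=\rho(\Theta^\infty)$.

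\textbf{The $\ell_{2/L}$ problem.}~~
Let $\cR\subseteq\C^m$ be the set of vectors $\rho(\Theta)$ that the network can represent. The $\ell_{2/L}$ max-margin problem is
\begin{equation}\label{eq:lp}
\text{minimize}_{\rho\in\cR}\quad\Phi(\rho):=\tfrac L2\sum\nolimits_j|\rho_j|^{2/L}\quad\text{subject to}\quad\ip{a_i}{\rho}\ge1,\ \ i\in[n].
\end{equation}
For $L\ge3$, as in \citet{gunasekar18} and \citet{yun21}, a feasible $\rho$ is \emph{stationary} if some $\lambda\ge0$ supported on the tight constraints satisfies
\begin{equation}\label{eq:stat}
u_j(\lambda)=|\rho_j|^{2/L-2}\rho_j\quad\text{whenever }\rho_j\ne0.
\end{equation}
The next lemma, proved in Appendix~\ref{app:normal}, describes $\cR$.

\begin{lemma}\label{lem:normal}
Let $L\ge3$. After multiplying the columns of the $U_l$ and the rows of $S$ by scalars of modulus one, there is an involution $\pi$ of $[m]$ with $U_{l,\pi(j)}=\overline{U_{l,j}}$ for all $l,j$. Then $\cR=\{\rho:\rho_{\pi(j)}=\overline{\rho_j}\text{ for all }j\}$, and $\overline{U_l}\eta$ is real for all $\eta\in\cR$. If $S$ is invertible, then $\cR=S^{-T}\R^d$.
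\end{lemma}
This rescaling multiplies $\rho_j$ and every $(a_i)_j$ by a common phase, so it does not affect~\eqref{eq:lp}. We call $j$ and $\pi(j)$ \emph{conjugate} components.

\section{Implicit bias of gradient flow in separable classification}
We begin with general linear tensor networks and then specialize to Assumption~\ref{assm}. Appendix~\ref{app:cor} spells out the results for diagonal and convolutional networks.

\subsection{Limit directions are second-order KKT points}
\begin{theorem}\label{thm:general}
Fix a linear tensor network. For almost every $X$, all KKT points of~\eqref{eq:param} are regular. For every $X$ with this property, the following hold.
\begin{enumerate}
\item If the loss drops below $1$, then $q(t)$ converges, so $X^Tr(t)$ converges in direction.
\item The initializations for which the loss drops below $1$ and $\Theta^\infty$ violates~\eqref{eq:second} form a null set.
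\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:general}. Near a regular KKT point, the differences between the outputs on the support vectors relax quickly, while the direction of $\Theta$ moves slowly along $\cT$. A violation of~\eqref{eq:second} makes the slow motion unstable, and we show that the fast variables cannot cancel this instability. KKT points need not be isolated. Given regularity, the proofs of both parts apply to any homogeneous polynomials $f_i$, including nonlinear networks with power activations.

\subsection{Convergence of dual variables in orthogonally decomposable networks}
Structured data can have non-unique multipliers, and then~\eqref{eq:mult} does not prevent $q(t)$ from oscillating. The next theorem rules this out. Its only requirement on the initialization is that
\begin{equation}\label{eq:init}
\text{for each }j\in[m],\text{ exactly one layer $l$ attains }\min\nolimits_l|\eta_{l,j}(0)|.
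\end{equation}

\begin{theorem}\label{thm:dual}
Suppose Assumption~\ref{assm} and~\eqref{eq:init} hold. On every separable dataset, $\cL(\Theta(t))\to0$, $q(t)$ converges, $X^Tr(t)$ converges in direction, and $\beta(\Theta(t))$ converges in the direction of $S^T\rho^\infty$.
\begin{enumerate}
\item If $L\ge3$, then $\rho^\infty$ is a stationary point of~\eqref{eq:lp}, and $\rho_j(t)$ has a finite limit whenever $\rho_j^\infty=0$.
\item If $L=2$, then $\rho^\infty$ is a global minimizer of~\eqref{eq:lp}, even with $\cR$ replaced by $\C^m$. The limit $u^\infty$ of $u$ is the unique point of $u(\Delta)$ such that
\begin{equation}\label{eq:lex}
\max_{j:\,\hat u_j\ne u_j^\infty}|\hat u_j|>\max_{j:\,\hat u_j\ne u_j^\infty}|u^\infty_j|\qquad\text{for all }\hat u\in u(\Delta)\setminus\{u^\infty\}.
\end{equation}
The limit of $q$ maximizes the entropy over $\{p\in\Delta:u(p)=u^\infty\}$, and for every $j$,
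\begin{equation}\label{eq:exponent}
\lim_{t\to\infty}\frac{\log(1+|\rho_j(t)|)}{\log\log(1/\cL(\Theta(t)))}=\frac{|u_j^\infty|}{\|u^\infty\|_\infty}.
\end{equation}
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:dual} in Appendix~\ref{app:dual}. Condition~\eqref{eq:lex} says that $u^\infty$ minimizes the largest modulus of a coordinate, then the second largest, and so on. This is the strict Chebyshev approximation of \citet{rice62}. In particular, for $L=2$ the dual limit does not depend on the initialization.

\begin{remark}[The initialization condition]
\citet{yun21} require one fixed layer to be strictly smallest in every component, which implies~\eqref{eq:init}. Their Theorem~2 therefore holds with its convergence assumption deleted. Condition~\eqref{eq:init} holds for almost every initialization, because a tie between two layers is the zero set of a nonzero polynomial. A condition of this kind is used for real diagonal networks by \citet{labarriere24}.
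\end{remark}

\begin{remark}[The two-layer case]\label{rem:mirror}
For $L=2$, the flow can be written as $\rho_j'=(\delta_j^2+|\rho_j|^2)^{1/2}u_j$. If $\rho_j$ is real, it is a function of $\int u_j$, and the time average of $q$ certifies optimality. If $\rho_j$ is complex, this mirror flow argument fails, since a nonconstant multiple of the identity is never a Hessian on $\R^2$. We instead sort the components by size and analyze them by induction, starting from the largest.
\end{remark}

\subsection{Limit directions in deep networks are local minimizers}
\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{assm} holds and $L\ge3$. For almost every separable $X$, problem~\eqref{eq:lp} has finitely many local minimizers, all of them strict, and the following hold.
\begin{enumerate}
\item (optimality) For almost every initialization, $\cL\to0$ and $\rho^\infty$ is a local minimizer of~\eqref{eq:lp}.
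\item (sparsity) A local minimizer with $k$ support vectors has $k\le\min\{n,d\}$ and at least $k$ nonzero components. Counting each conjugate pair once, it has at most $k$ nonzero components.
\item (converse) Every local minimizer equals $\rho^\infty$ for a nonempty open set of initializations.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:local}. Under a Gaussian initialization of any scale, the support of the law of $\rho^\infty$ is thus exactly the set of local minimizers. No smaller set contains the limit almost surely.

\begin{remark}[Optimality in parameter space]
The AM--GM inequality gives $\frac12\|\Theta\|^2\ge\Phi(\rho(\Theta))$, with equality at KKT points (Appendix~\ref{app:basic}). Hence $\Theta^\infty$ is a global minimizer of~\eqref{eq:param} in Theorem~\ref{thm:dual}.2, and a local minimizer in Theorem~\ref{thm:local}.1.
\end{remark}

\subsection{Limit directions on exceptional datasets}
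Unlike Theorem~\ref{thm:dual}, Theorem~\ref{thm:local} does not extend to all datasets.
\begin{proposition}\label{prop:sharp}
Consider the $5$-layer diagonal network on $\R^2$, with $x_1=(\frac12,\frac12)$, $x_2=(1,0)$, and $y_1=y_2=1$. A nonempty open set of initializations leads to $\rho^\infty=(1,1)$. This point is not a local minimizer of~\eqref{eq:lp}, and $\Theta^\infty$ is not a local minimizer of~\eqref{eq:param}.
\end{proposition}
See Appendix~\ref{app:sharp} for the proof. For orthogonally decomposable networks, this gives the following answer to the question of \citet{vardi22}. A limit that is not locally optimal can have positive probability, but only if $L\ge3$ and the dataset lies in a null set.

\section{Conclusion}
For orthogonally decomposable networks, the $\ell_{2/L}$ bias of gradient flow needs no convergence assumption. On generic data, deep networks almost surely select a sparse local minimizer, and each local minimizer can be selected. For general linear tensor networks we obtain second-order necessary conditions only, and we still require the loss to drop below one. All our results concern gradient flow with the exponential loss.

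\appendix
\section{Corollaries on specific network architectures}\label{app:cor}
Diagonal networks satisfy Assumption~\ref{assm} with $S=U_l=I_d$. Full-length circular convolutional networks satisfy it with $S=d^{(L-1)/2}\mathsf F$ and $U_l=\overline{\mathsf F}$, where $\mathsf F$ is the unitary Fourier matrix \citep[proofs of Corollaries~2 and~3]{yun21}. In the first case $\pi$ is the identity, and in the second it pairs opposite frequencies. Substituting $z=S^T\rho$ in Theorems~\ref{thm:dual} and~\ref{thm:local} gives the following.

\begin{corollary}
Let $W=I_d$ for a diagonal network and $W=\mathsf F$ for a full-length convolutional network, and consider
\[
\text{minimize}_{z\in\R^d}\quad\|Wz\|_{2/L}\quad\text{subject to}\quad y_ix_i^Tz\ge1,\ \ i\in[n].
\]
If $L=2$, then on every separable dataset and for almost every initialization, $\beta(\Theta(t))$ converges in the direction of a global minimizer. If $L\ge3$, then on almost every separable dataset and for almost every initialization, it converges in the direction of a strict local minimizer $z$. If this $z$ has $k$ support vectors, then $Wz$ has exactly $k$ nonzero entries in the diagonal case, and between $k$ and $2k$ in the convolutional case.
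\end{corollary}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\subsection{Regularity for almost every dataset}
Absorb the labels into the $x_i$. The exceptional sets below are semialgebraic, hence measurable. Fubini's theorem gives the following test.
\begin{quote}
$(*)$ A measurable set $\mathcal B$ of data matrices is null if, for each $X$, we have $\diag(b)^{-1}X\notin\mathcal B$ for almost every $b\in(0,\infty)^n$.
\end{quote}
Fix a nonempty $I\subseteq[n]$. By Sard's theorem, almost every $b_I$ is a regular value of $\Theta\mapsto(x_i^T\beta(\Theta))_{i\in I}$. By $(*)$, the vector $\one$ is a regular value for almost every $X$. Taking all $I$ gives linear independence of the gradients of the tight constraints.

If a KKT point has a support vector $k$ with $\lambda_k=0$, then for some nonempty $J\not\ni k$ the system
\[
\Theta=\sum\nolimits_{i\in J}\lambda_i\nabla f_i(\Theta),\qquad\lambda_i>0\ \ (i\in J),\qquad x_i^T\beta(\Theta)=1\ \ (i\in J\cup\{k\})
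\]
has a solution. Suppose that for some $J,k$ this happens on a set of $X$ of positive measure. By semialgebraic choice and $C^1$ cell decomposition \citep[Chapters~6 and~7]{dries98}, there is a $C^1$ solution $X\mapsto(\Theta,\lambda)$ on an open box. On this box, $V=\frac12\|\Theta\|^2$ satisfies
\[
dV=\sum\nolimits_{i\in J}\lambda_ix_i^Td\beta=-\sum\nolimits_{i\in J}\lambda_i\beta^Tdx_i.
\]
So $V$ does not depend on $x_k$. For $i\in J$, neither does $\nabla_{x_i}V=-\lambda_i\beta$, nor $x_i^T\nabla_{x_i}V=-\lambda_i$. Hence $\beta$ does not depend on $x_k$. This contradicts the identity $x_k^T\beta=1$ on the box, and proves generic regularity.

A regular KKT point has a unique multiplier, so~\eqref{eq:mult} proves part~1.

\subsection{Coordinates at infinity}
Fix a regular KKT point $\Theta^*$ that violates~\eqref{eq:second}, with support vectors $I$ and multiplier $\lambda$. Assume $1\in I$. Let $P$ be the orthogonal projection onto $\cT$, and note that $P\Theta^*=0$. By regularity, $\phi\mapsto(f_I(\phi),P\phi)$ has a smooth local inverse $\chi$ with $\chi(\one,0)=\Theta^*$. For $\Theta$ with direction near that of $\Theta^*$, define
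\[
\epsilon=1/f_1(\Theta),\qquad\phi=\epsilon^{1/L}\Theta,\qquad\xi_i=f_i(\Theta)-f_1(\Theta)\ \ (i\in I),\qquad b=P\phi.
\]
Then $\phi=\chi(\one+\epsilon\xi,b)$. So $(\xi,b,\epsilon)$, with $\xi_1=0$ and $\epsilon>0$, are smooth coordinates for $\Theta$. We work near the \emph{base point} $(\xi^*,0,0)$, where $\xi_i^*=\log(\lambda_1/\lambda_i)$.

Let $e_i=q_i/q_1$. For $i\in I$ we have $e_i=e^{-\xi_i}$. For $i\notin I$ we have $e_i=\exp(-(f_i(\phi)-1)/\epsilon)$, which extends smoothly by zero to $\epsilon\le0$ because $f_i(\Theta^*)>1$. Put
\[
K_{ik}=\nabla f_i(\phi)^T\nabla f_k(\phi),\qquad\mu=Le/(Ke)_1.
\]
At the base point, Euler's identity gives $(K\lambda)_i=L$ for $i\in I$. Hence $(Ke)_1=L/\lambda_1>0$ and $\mu=\lambda$ there.

Since $df_1(\Theta)/dt$ is a positive multiple of $(Ke)_1$, we may use $\sigma=\frac1L\log f_1(\Theta)$ as time near the base point. In this time, $\phi'+\phi$ is a multiple of $\sum_ie_i\nabla f_i(\phi)$, and the identity $f_1(\phi)=1$ determines the multiple: $\phi'+\phi=\sum_i\mu_i\nabla f_i(\phi)$. Therefore
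\begin{equation}\label{eq:slowfast}
\epsilon\xi_i'=(K\mu)_i-L\ \ (i\in I),\qquad b'=P\Big(\sum\nolimits_i\mu_i\nabla f_i(\phi)-\phi\Big),\qquad\epsilon'=-L\epsilon.
\end{equation}
The right-hand sides are smooth near the base point. We compute their derivatives there.

For the second equation, $P\nabla f_i(\Theta^*)=0$ for $i\in I$, and $\partial_b\chi$ is the inclusion of $\cT$. So the derivative in $\xi$ is zero, and the derivative in $b$ is the symmetric operator
\[
D=P\Big(\sum\nolimits_i\lambda_i\nabla^2f_i(\Theta^*)-\mathrm{Id}\Big)\Big|_{\cT}.
\]
It has a positive eigenvalue, because~\eqref{eq:second} fails.

For the first equation, let $A$ and $B$ be the derivatives in $\xi$ and $b$. Restrict $K$ to $I\times I$ and put $\Lambda=\diag(\lambda_I)$. A variation $\delta\xi$ changes $\mu_I$ by $-\Lambda\delta\xi$ plus a multiple of $\lambda_I$, and $K\lambda_I=K\Lambda\one=L\one$. Identifying $\{\xi:\xi_1=0\}$ with $\R^I/\R\one$, we see that $A$ is the map induced by $-K\Lambda$ on this quotient. As $K$ and $\Lambda$ are positive definite, $A$ is diagonalizable with negative eigenvalues. Choose an inner product on the $\xi$-space and $\alpha>0$ such that $\ip{w}{Aw}\le-\alpha\|w\|^2$.

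\subsection{Saddle points attract a null set}
Take a small compact convex neighborhood $\mathcal N$ of $(\xi^*,0)$ and a small $\epsilon_0>0$. Call a point of $\mathcal N\times(0,\epsilon_0]$ \emph{trapped} if its solution of~\eqref{eq:slowfast} stays in this set for all later $\sigma$. The trapped points form a relatively closed set. We claim that it is null.

Consider two trapped solutions $(\xi,b,\epsilon)$ and $(\hat\xi,\hat b,\epsilon)$ with the same $\epsilon$. Let $z=\hat b-b$ and $w=\hat\xi-\xi+A^{-1}Bz$. By the mean value theorem,
\[
z'=Dz+r_1,\qquad\epsilon w'=Aw+r_2,\qquad\|r_1\|+\|r_2\|\le\theta(\|z\|+\|w\|),
\]
where $\theta$ can be made arbitrarily small by shrinking $\mathcal N$ and $\epsilon_0$. Let $2\kappa$ be the smallest positive eigenvalue of $D$. Split $z=z_++z_-$ according to the positive and nonpositive eigenvalues, and set
\[
W=\|z_+\|^2-\|z_-\|^2-\epsilon\|w\|^2.
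\]
Using $\epsilon'<0$, for small $\theta$ we get
\[
W'-2\kappa W\ge2\kappa\|z\|^2+2\alpha\|w\|^2-2\theta(\|z\|+\|w\|)^2\ge0.
\]
Since $W$ is bounded, it is never positive. Let $z_0$ be an eigenvector of $D$ with positive eigenvalue. Two points that differ by a nonzero multiple of $(-A^{-1}Bz_0,z_0,0)$ have $W>0$. Hence each line in this direction contains at most one trapped point, and the claim follows from Fubini's theorem.

A KKT point near $\Theta^*$ has its support vectors in $I$. By linear independence, its multiplier is unique and close to $\lambda$, so its set of support vectors is exactly $I$. Suppose a trajectory has such a point as its limit $\Theta^\infty$. Then $\epsilon\to0$ and $\phi\to\Theta^\infty$, and by~\eqref{eq:mult}, $\xi_i=\log(q_1/q_i)$ converges to a value near $\xi_i^*$. Thus $\Theta^*$ has a neighborhood $O$ such that every trajectory with $\Theta^\infty\in O$ is trapped at some integer time $t$.

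The flow exists for all $t\ge0$, since $\int\|\dot\Theta\|^2dt\le\cL(\Theta(0))$. Its time-$t$ map is a local diffeomorphism, so preimages of null sets are null. Hence the initializations with $\Theta^\infty\in O$ form a null set. Countably many such neighborhoods cover all KKT points that violate~\eqref{eq:second}. This proves part~2.\qed

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
We first show that the loss vanishes and that the limit satisfies~\eqref{eq:stat}. We then prove a lemma that expresses $q$ through some coordinates of $u$ and the remaining coordinates of $\rho$. We apply it separately for $L\ge3$ and $L=2$.

\subsection{Convergence of loss to zero and stationarity}\label{app:basic}
The gradient $\nabla_{v_l}f_i$ is real, so it equals its conjugate:
\begin{equation}\label{eq:grad}
\nabla_{v_l}f_i=\overline{U_l}\Big(a_i\odot\bigodot\nolimits_{k\ne l}\overline{\eta_k}\Big).
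\end{equation}
Since $U_l^T\overline{U_l}=I_m$, this gives
\begin{equation}\label{eq:dyn}
\dot\eta_{l,j}=\cL\,u_j\prod_{k\ne l}\overline{\eta_{k,j}},\qquad\dot\rho_j=\cL\,\kappa_ju_j,\qquad\kappa_j:=\sum_l\prod_{k\ne l}|\eta_{k,j}|^2.
\end{equation}
The loss is now handled as in \citet{yun21}. The derivative of $|\eta_{l,j}|^2$ is $2\cL\ip{u_j}{\rho_j}$ for every $l$, so the differences $|\eta_{l,j}|^2-|\eta_{k,j}|^2$ are conserved. By~\eqref{eq:init}, for each $j$ all but one of the $|\eta_{l,j}|$ stay bounded away from zero, and hence so does $\kappa_j$. Separability and the rank of $S$ bound $\|u\|$ from below. Thus $\dot\cL=-\cL^2\sum_j\kappa_j|u_j|^2\le-c\cL^2$ for some $c>0$, and $\cL\to0$. Fact~\ref{fact} now shows that $\beta$ converges in the direction of $S^T\rho^\infty$.

By~\eqref{eq:grad}, the equation $\Theta=\sum_i\lambda_i\nabla f_i(\Theta)$ is equivalent to
\begin{equation}\label{eq:kkt}
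v_l=\overline{U_l}\eta_l\quad\text{and}\quad\eta_{l,j}=u_j(\lambda)\prod\nolimits_{k\ne l}\overline{\eta_{k,j}}\quad\text{for all }l,j.
\end{equation}
Multiplying by $\overline{\eta_{l,j}}$ gives $|\eta_{l,j}|^2=u_j(\lambda)\overline{\rho_j}$ for every $l$. So every KKT point satisfies $|\eta_{l,j}|=|\rho_j|^{1/L}$, $\frac12\|\Theta\|^2=\Phi(\rho)$, and~\eqref{eq:stat}. This applies to $\Theta^\infty$ whenever the loss drops below one.

\subsection{Freezing part of the gradient}
Partition $[m]$ into sets $F$ and $T$, either of which may be empty. For $b\in u_F(\Delta)$ and $\xi\in\C^T$, let $\Delta_b=\{p\in\Delta:u_F(p)=b\}$ and
\[
G_b(\xi)=\min_{p\in\Delta_b}\Big\{\ip{u_T(p)}{\xi}+\sum\nolimits_ip_i\log p_i\Big\}.
\]
Let $Q(b,\xi)$ be the unique minimizer, and let $Z=\{z\in\R^n:\one^Tz=0,\ u_F(z)=0\}$.

\begin{lemma}\label{lem:freeze}
The following hold.
\begin{enumerate}
\item[(a)] Along the flow, $q=Q(u_F,\rho_T)$.
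\item[(b)] $\|Q(b,\xi)-Q(\hat b,\xi)\|\le C\|b-\hat b\|$, with $C$ independent of $b,\hat b,\xi$.
\item[(c)] $Q(b,\cdot)$ is smooth. The function $G_b$ is concave, has gradient $g=u_T(Q(b,\xi))$ and bounded Hessian, and satisfies $G_b(\xi)\le\ip g\xi\le G_b(\xi)+\log n$.
\item[(d)] If $p=Q(b,\xi)$, $z\in Z$, and $\supp z\subseteq\supp p$, then for all $w\in\C^T$,
\[
\ip{u_T(z)}{w}^2\le-\nabla^2G_b(\xi)[w,w]\sum\nolimits_{i\in\supp z}z_i^2/p_i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vector $q$ minimizes $\ip{u(p)}{\rho}+\sum_ip_i\log p_i$ over $\Delta$, and $\ip{u_F(p)}{\rho_F}$ is constant on each $\Delta_b$.

(b) We use the exchange argument from proximity theorems \citep{cook86,hochbaum90}. Let $p,\hat p$ be the two minimizers. Let $\mathcal K$ be the closed cone of vectors $z$ such that each $z_i$ is a nonnegative multiple of $\hat p_i-p_i$. Suppose $0\ne z\in\mathcal K\cap Z$. For small $s>0$ we have $p+sz\in\Delta_b$ and $\hat p-sz\in\Delta_{\hat b}$. By strict convexity of $x\log x$, this exchange lowers the sum of the two objectives, which is impossible. Hence $\mathcal K\cap Z=\{0\}$, and compactness gives $\|z\|\le C(|\one^Tz|+\|u_F(z)\|)$ on $\mathcal K$. There are at most $3^n$ such cones, so $C$ can be chosen uniformly. Take $z=\hat p-p$.

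(c), (d) The function $G_b$ is a minimum of affine functions with a unique minimizer, and $-\log n\le\sum_ip_i\log p_i\le0$. This gives concavity, the gradient, and the two inequalities. Since $x\log x$ has slope $-\infty$ at zero, the support $J$ of $p=Q(b,\xi)$ is the union of the supports of all points of $\Delta_b$. So $p$ is determined by
\[
\ip{u_T(z)}{\xi}+\sum\nolimits_{i\in J}z_i\log p_i=0\quad\text{for all }z\in Z\text{ supported in }J.
\]
The implicit function theorem gives smoothness. The derivative $\delta p$ of $p$ in direction $w$ lies in $Z$ and satisfies $\sum_{i\in J}z_i\,\delta p_i/p_i=-\ip{u_T(z)}{w}$. Taking $z=\delta p$ yields
\[
-\nabla^2G_b[w,w]=-\ip{u_T(\delta p)}{w}=\sum\nolimits_{i\in J}(\delta p_i)^2/p_i\ge\|\delta p\|^2.
\]
Hence $\|\delta p\|\le C\|w\|$, and the Hessian is bounded. Cauchy--Schwarz gives (d).
\end{proof}

\subsection{Convergence of the dual variable for $L\ge3$}
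Use the time $\tau=\int_0^t\cL$, which ranges over an interval $[0,\tau_*)$. Below, $c$ and $C$ denote positive constants. By Fact~\ref{fact}, eventually $(\|\Theta\|^2)'=2L\sum_iq_if_i\ge c\|\Theta\|^L$. Hence $(\|\Theta\|^{2-L})'\le-c$, so $\tau_*<\infty$ and
\[
\|\Theta\|^{2-L}\ge c(\tau_*-\tau).
\]
Let $n_j=(1+\sum_l|\eta_{l,j}|^2)^{1/2}$. By~\eqref{eq:dyn}, $|n_j'|\le Cn_j^{L-1}$. So $n_j^{2-L}$ is Lipschitz and has a limit at $\tau_*$. If this limit is zero, then $n_j^{2-L}\le C(\tau_*-\tau)$, and therefore $n_j\ge c\|\Theta\|$. In that case $\eta_{l,j}(\Theta^\infty)\ne0$ for some $l$, so $\rho_j^\infty\ne0$ by Appendix~\ref{app:basic}.

Let $F=\supp\rho^\infty$ and $T=[m]\setminus F$. For $j\in T$, we have shown that $n_j$ is bounded. Thus $\rho_j'$ is bounded and $\rho_j$ converges. For $j\in F$, equations~\eqref{eq:mult} and~\eqref{eq:stat} give the same value of $u_j(p)$ at all limit points $p$ of $q$, so $u_j$ converges. By Lemma~\ref{lem:freeze}(b,c), $Q$ is jointly continuous. Hence $q=Q(u_F,\rho_T)$ converges.

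\subsection{Convergence of the dual variable for $L=2$}
Let $\delta_j=\frac12\big||\eta_{1,j}|^2-|\eta_{2,j}|^2\big|$, a positive constant, and put
\[
h_j=(\delta_j^2+|\rho_j|^2)^{1/2}=\kappa_j/2,\qquad s_j=\rho_j/h_j.
\]
In the time $\tau=2\int_0^t\cL$, equation~\eqref{eq:dyn} becomes
\[
\rho_j'=h_ju_j,\qquad(\log h_j)'=\ip{s_j}{u_j}.
\]
Each $\log h_j$ is thus Lipschitz. Since $\rho$ is unbounded, $\tau$ ranges over $[0,\infty)$. Let $h_{(1)}\ge\dots\ge h_{(m)}$ be the sorted values of the $h_j$. We prove the following statement by induction on $k\in[m]$.

\begin{quote}
$(\mathrm H_k)$ There are $c_k\ge0$ and a finite set $\cF_k\subset\C$ with two properties. First, $h_{(k)}\to\infty$ if $c_k>0$. Second, for every $j$ and every sequence of times $\tau\to\infty$ along which $h_j/h_{(k)}$ stays in a compact subset of $(0,1]$, we have $u_j-c_ks_j\to0$ and $\dist(u_j,\cF_k)\to0$.
\end{quote}
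These statements imply that each $u_j$ approaches the finite set $\bigcup_k\cF_k$, so it converges by continuity. Lemma~\ref{lem:freeze}(a,b) with $F=[m]$ then shows that $q$ converges to the maximum entropy point described in the theorem.

Assume $(\mathrm H_1),\dots,(\mathrm H_{k-1})$, and set $\cF_0=\emptyset$.

\textbf{Step 1: freezing the $k-1$ largest components.}~~
Call $\tau$ a \emph{tie} if $h_{(k-1)}=h_{(k)}$ at time $\tau$. There are no ties when $k=1$. A \emph{stretch} is the closure of a maximal interval without ties. On a stretch, the set $F$ of the $k-1$ largest components is fixed; let $T$ be its complement. By the induction hypothesis, $u_F$ is within $o(1)$ of a fixed finite set. By continuity, after discarding a bounded time interval, we have $u_F=b+o(1)$ on each stretch, where $b\in u_F(\Delta)$ is constant on the stretch. Only finitely many pairs $(F,b)$ occur. Here and below, $o(1)$ tends to zero as $\tau\to\infty$, uniformly over stretches.

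On a stretch, let $G=G_b(\rho_T)$ and $g=\nabla G_b(\rho_T)$. With sums over $j\in T$, define
\[
N=\sum h_j,\qquad\omega_j=h_j/N,\qquad\mu=\ip{g}{\rho_T}/N,\qquad E=\sum\omega_j|g_j|^2.
\]
The quantities $g,\mu,E,\omega'$ are bounded. Lemma~\ref{lem:freeze}(a,b) gives $u_T=g+o(1)$, so
\begin{equation}\label{eq:GN}
G'/N=E+o(1),\qquad N'/N=\mu+o(1).
\end{equation}
Expanding the square and using $1-|s_j|^2=\delta_j^2/h_j^2$ gives
\begin{equation}\label{eq:var}
E-\mu^2=\sum\omega_j|g_j-\mu s_j|^2+\mu^2\sum\omega_j\delta_j^2/h_j^2.
\end{equation}
For $p\in\Delta_b$, let $\cA(p)=p+\{z\in Z:\supp z\subseteq\supp p\}$. This affine space depends only on $F$, $b$, and $\supp p$, so there are finitely many of them.

\textbf{Step 2: there are finitely many critical values.}~~
Consider a sequence of times along which
\begin{equation}\label{eq:crit}
N\to\infty,\qquad\mu\to c\ne0,\qquad E-\mu^2\to0.
\end{equation}
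Pass to a subsequence with $(F,b)$ fixed, $\rho_T/N\to\zeta$, and $Q(b,\rho_T)\to p$. Then $|\zeta_j|=\lim\omega_j$, so $\|\zeta\|_1=1$. By~\eqref{eq:var}, $u_j(p)=c\zeta_j/|\zeta_j|$ for all $j$ in $T_0:=\supp\zeta$.

Dividing the objective that defines $G_b$ by $N$ shows that $p$ minimizes $\ip{u_T(\cdot)}{\zeta}$ over $\Delta_b$. This linear function is therefore constant on $\cA(p)$, with value $c$. By H\"older's inequality, every $\hat p\in\cA(p)$ satisfies $\|u_{T_0}(\hat p)\|_\infty\ge|c|$, with equality exactly when $u_{T_0}(\hat p)=u_{T_0}(p)$. So the pair $(\cA(p),T_0)$ determines both $|c|$ and $u_{T_0}(p)$.

Let $\mathcal C$ consist of $0$ and all values $c$ that arise in this way. Let $\cF_k$ consist of $0$, the elements of $\cF_{k-1}$, and all values $u_j(p)$ with $j\in T_0$. Both sets are finite.

\textbf{Step 3: the growth rate converges.}~~
We use a version of the smoothed margin of \citet{lyu20} for the components in $T$. Let $V$ be the point of $[G/N,(G+\log n)/N]$ closest to zero. This interval contains $\mu$ by Lemma~\ref{lem:freeze}(c), so $V$ lies between $0$ and $\mu$. Where $V\ne0$, equation~\eqref{eq:GN} gives
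\[
V'=E-V\mu+o(1)\ge E-\mu^2+o(1).
\]
Fix $c\notin\mathcal C$. We claim that at all late times, $V=c$ implies $V'>0$. Otherwise there is a sequence with $V=c$ and $E-\mu^2\to0$. The last term of~\eqref{eq:var} is at least $c^2\min_j\delta_j^2/N^2$, so $N\to\infty$, and then $\mu\to c$. This is~\eqref{eq:crit}, which contradicts $c\notin\mathcal C$. Thus $V$ cannot cross the level $c$ downwards at late times within a stretch.

If the set of ties is bounded, there is a final stretch. As $\mathcal C$ is finite, the bounded function $V$ then converges to some $c_k$. We have $c_k\ge0$, since otherwise~\eqref{eq:GN} would give $N\to0$, whereas $N\ge\min_j\delta_j$.

If the set of ties is unbounded, put $c_k=c_{k-1}$. Both endpoints of every late stretch are ties. At these endpoints $(\mathrm H_{k-1})$ gives $\sum\omega_j|g_j-c_ks_j|\to0$, and it gives $N\to\infty$ if $c_k>0$. Hence $\mu\to c_k$ and $V\to c_k$ along the endpoints. Take levels $c^-<c_k<c^+$ outside $\mathcal C$. On a late stretch, $V$ starts above $c^-$, ends below $c^+$, and crosses neither level downwards. So it stays between them.

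In both cases $V\to c_k$ on the stretches. If $c_k>0$, then $N'/N\ge c_k/2$ at late times. On a final stretch this gives $N\to\infty$. With unbounded ties, $N$ is at least its value at the left endpoint of the stretch, which tends to infinity. Since $h_{(k)}\ge N/m$ on stretches and $h_{(k)}=h_{(k-1)}$ at ties, the first property in $(\mathrm H_k)$ follows.

\textbf{Step 4: alignment at all late times.}~~
Let $j$ and $\tau_\nu\to\infty$ be as in the second property. It suffices to show that every subsequence has a further subsequence along which the conclusion holds, so we pass to subsequences freely.

Suppose $\tau_\nu$ stays within bounded distance of the ties. Then $c_k=c_{k-1}$, and $h_{(k)}/h_{(k-1)}$ is bounded below because the $\log h_j$ are Lipschitz. So $(\mathrm H_{k-1})$ gives the conclusion. We may therefore assume that the distance to the ties tends to infinity, that $(F,b)$ is fixed, and that $N(\tau_\nu)$ either diverges or is bounded. Note that $j\in T$ and that $\omega_j(\tau_\nu)$ is bounded below.

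\emph{Case 1: $N(\tau_\nu)\to\infty$.} Uniformly on $[\tau_\nu-1,\tau_\nu]$, we have $N\to\infty$, $\mu\to c_k$, and
\begin{equation}\label{eq:window}
G/N\to c_k,\qquad(G/N)'=E-c_k^2+o(1).
\end{equation}
We show that $E(\tau_\nu)\to c_k^2$. If not, then since $E\ge\mu^2$, we may assume $E(\tau_\nu)\to e^*>c_k^2$ and $\omega(\tau_\nu)\to\omega^*$. Consider the convex quadratic $\mathcal E(p)=\sum_{i\in T}\omega_i^*|u_i(p)|^2$. Choose $e\in(c_k^2,e^*)$ different from the minimum of $\mathcal E$ on each of the finitely many spaces $\cA(p)$.

By~\eqref{eq:window}, $E$ cannot stay above $e$ on a subinterval of fixed length. So for large $\nu$ there is a last time $\hat\tau_\nu<\tau_\nu$ with $E=e$, and $\tau_\nu-\hat\tau_\nu\to0$. At these times $E'\ge0$ and $\omega\to\omega^*$. Put $w=\omega\odot g$. Since $\rho_T'=N(w+o(1))$ and $\nabla^2G_b$ is bounded,
\[
E'/N=2\nabla^2G_b(\rho_T)[w,w]+o(1).
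\]
Concavity now forces $\nabla^2G_b[w,w]\to0$ along $\hat\tau_\nu$. Assume $Q(b,\rho_T(\hat\tau_\nu))\to p$. Lemma~\ref{lem:freeze}(d) gives $\ip{u_T(z)}{\omega^*\odot u_T(p)}=0$ for all $z\in Z$ supported in $\supp p$. So $p$ minimizes $\mathcal E$ on $\cA(p)$. But $\mathcal E(p)=e$, contrary to the choice of $e$.

Thus $E-\mu^2\to0$ along $\tau_\nu$, and~\eqref{eq:var} gives $u_j-c_ks_j\to0$. If $c_k=0$, then $u_j\to0\in\cF_k$. If $c_k>0$, all limit points of $u_j(\tau_\nu)$ lie in $\cF_k$ by Step~2.

\emph{Case 2: $N(\tau_\nu)$ is bounded.} Then $c_k=0$ by Step~3, and it suffices to show $g(\tau_\nu)\to0$. By the Arzel\`a--Ascoli theorem, we may assume that $\rho_T(\tau_\nu-\sigma)$ converges locally uniformly in $\sigma\ge0$ to a curve $\xi(\sigma)$. Evaluate $h,g,G,N,E$ along this curve. It satisfies
\[
d\xi/d\sigma=-h_T\odot g,\qquad dG/d\sigma=-NE,\qquad dN/d\sigma=-\ip g\xi.
\]
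Since $V\to0$, we have $-\log n\le G\le0$ along the whole curve. Lemma~\ref{lem:freeze}(c) then gives $N(\sigma)\le N(0)+\sigma\log n$.

Suppose $g\ne0$ at $\sigma=0$. Then $\theta:=G(\xi(0))-G(\xi(1))>0$. For $\sigma\ge1$, concavity and $h_i\ge\max\{\delta_i,|\xi_i|\}$ give
\[
\theta\le\ip{g(\sigma)}{\xi(0)-\xi(\sigma)}\le C\sum\nolimits_{i\in T}h_i|g_i|\le CN\sqrt E.
\]
So $NE\ge\theta^2/(C^2N)$, which is not integrable on $[1,\infty)$. This contradicts $G\ge-\log n$. Hence $g(\tau_\nu)\to0$, and the induction is complete.

\subsection{Characterizing the limit for $L=2$}
Apply $(\mathrm H_k)$ with $k$ the current rank of component $j$. It gives $\ip{s_j}{u_j}-|u_j|\to0$. Hence
\begin{equation}\label{eq:rates}
\tau^{-1}\log h_j\to|u_j^\infty|,\qquad\text{and}\qquad s_j\to u_j^\infty/|u_j^\infty|\ \text{ if }u_j^\infty\ne0.
\end{equation}
By Fact~\ref{fact}, $\log(1/\cL)$ is eventually within constant factors of $\|\Theta\|^2$, which by~\eqref{eq:grad} equals $2\sum_jh_j$ plus a constant. As $u^\infty\ne0$, this proves~\eqref{eq:exponent}.

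By~\eqref{eq:rates}, $\rho^\infty$ is supported where $|u_j^\infty|$ is largest. The multiplier in~\eqref{eq:mult} makes $u(\lambda)$ proportional to $u^\infty$, so~\eqref{eq:stat} gives $\|u(\lambda)\|_\infty=1$. Every $\rho\in\C^m$ that satisfies the margin constraints therefore has
\[
\|\rho\|_1\ge\ip{u(\lambda)}{\rho}\ge\sum\nolimits_i\lambda_i=\ip{u(\lambda)}{\rho^\infty}=\|\rho^\infty\|_1.
\]

To prove~\eqref{eq:lex}, let $T=\{j:\hat u_j\ne u_j^\infty\}$, $F=[m]\setminus T$, $b=u_F^\infty$, and $M=\|u_T^\infty\|_\infty$. The case $M=0$ is trivial. Otherwise $N=\sum_{j\in T}h_j\to\infty$. By~\eqref{eq:rates}, a limit point $\zeta$ of $\rho_T/N$ has $\|\zeta\|_1=1$ and $u_j^\infty=M\zeta_j/|\zeta_j|$ on its support. Since $\hat u\in u(\Delta_b)$, Lemma~\ref{lem:freeze}(c) gives
\[
\ip{\nabla G_b(\rho_T)}{\rho_T}\le G_b(\rho_T)+\log n\le\ip{\hat u_T}{\rho_T}+\log n.
\]
Here $\nabla G_b(\rho_T)\to u_T^\infty$ by Lemma~\ref{lem:freeze}(a,b), so dividing by $N$ yields $M\le\ip{\hat u_T}{\zeta}$. If $\|\hat u_T\|_\infty\le M$, this forces $\hat u_j=u_j^\infty$ on $\supp\zeta$, contrary to the definition of $T$. So~\eqref{eq:lex} holds. Two distinct points cannot both satisfy it, as one sees by comparing each with the other.\qed

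\section{Proofs of Lemma~\ref{lem:normal}, Theorem~\ref{thm:local}, and Proposition~\ref{prop:sharp}}
\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
This is the usual uniqueness argument for tensor decompositions with independent factors. Choose $x\in\R^d$ with all $(Sx)_j\ne0$. Contracting $\tM(x)$ with complex vectors in its first index gives the complex span of the tensors $U_{2,j}\otimes\dots\otimes U_{L,j}$. This space is closed under conjugation because $\tM(x)$ is real. Since $L\ge3$, a combination of these tensors can be flattened to a matrix whose rank is the number of nonzero coefficients. So the only rank-one tensors in the space are multiples of the generators.

Conjugation therefore defines an involution $\pi$ such that $\overline{U_{l,j}}$ is a multiple of $U_{l,\pi(j)}$ for $l\ge2$. Comparing coefficients in $\tM(x)=\overline{\tM(x)}$ gives the same for $l=1$. Adjust the phases of the columns so that $\overline{U_{l,j}}=U_{l,\pi(j)}$, and compensate in the rows of $S$.

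Let $\cR_0=\{\rho:\rho_{\pi(j)}=\overline{\rho_j}\}$. This real subspace has dimension $m$, contains $\one$, and is closed under $\odot$. The matrix $U_l^T$ maps real vectors into $\cR_0$. For $\eta\in\cR_0$, the vector $\overline{U_l}\eta$ is real and is mapped back to $\eta$. Hence $\cR=\cR_0$. If $S$ is invertible, the inclusion $S^T\cR\subseteq\R^d$ is an equality by dimension.\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\subsubsection{Stationary points on almost every dataset}
A stationary point $\rho$ lifts to a KKT point of~\eqref{eq:param} with the same multiplier. Indeed, on $\supp\rho$ take $\eta_{1,j}=|\rho_j|^{1/L-1}\rho_j$ and $\eta_{l,j}=|\rho_j|^{1/L}$ for $l\ge2$. Set the other entries to zero and put $v_l=\overline{U_l}\eta_l$. Then~\eqref{eq:stat} implies~\eqref{eq:kkt}. By Theorem~\ref{thm:general}, we may assume that all KKT points are regular. So the support vectors of a stationary point are linearly independent and have positive multipliers.

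Fix nonempty sets $I\subseteq[n]$ and $T=\pi(T)\subseteq[m]$. Let $\cR_T$ be the subspace of $\cR$ supported in $T$, and let $\cR_T^\circ$ be its subset with support exactly $T$. On $\cR_T^\circ$, the gradient of $\Phi|_{\cR_T}$ is $(|\rho_j|^{2/L-2}\rho_j)_{j\in T}$. Since $L\ne2$, this map $\nabla\Phi$ is a diffeomorphism of $\cR_T^\circ$. Define $A:\cR_T\to\R^I$ by $A\rho=(\ip{a_i}{\rho})_{i\in I}$, with adjoint $A^*$, and put
\[
\Psi_X(\lambda)=A(\nabla\Phi)^{-1}(A^*\lambda)\quad\text{on the open set }\{\lambda\in\R^I:A^*\lambda\in\cR_T^\circ\}.
\]
Replacing $X$ by $\diag(b)^{-1}X$ turns this map into $\lambda\mapsto B^{-1}\Psi_X(B^{-1}\lambda)$, where $B=\diag(b_I)$. By Sard's theorem and $(*)$, for almost every $X$ the vector $\one$ is a regular value of $\Psi_X$ for all $I$ and $T$. Fix such an $X$.

A stationary point with support $T$ and support vectors $I$ has the form $\rho=(\nabla\Phi)^{-1}(A^*\lambda)$ with $\Psi_X(\lambda)=\one$. The solutions of this equation form a discrete semialgebraic set, so there are finitely many stationary points. Moreover, with $H=\nabla^2(\Phi|_{\cR_T})(\rho)$, the derivative $AH^{-1}A^*$ of $\Psi_X$ is invertible. It follows that
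\begin{equation}\label{eq:nondeg}
\text{the quadratic form $H$ is nondegenerate on }\ker A.
\end{equation}
Indeed, if $A\zeta=0$ and $H\zeta\perp\ker A$, then $H\zeta=A^*\nu$ for some $\nu$ with $AH^{-1}A^*\nu=0$. So $\nu=0$ and $\zeta=0$.

\subsubsection{Characterizing the local minimizers}
We claim that $\rho$ is a local minimizer if and only if it is stationary and $H\succeq0$ on $\ker A$, and that it is then strict. Necessity follows by restricting to $\cR_T$, where the objective is smooth near $\rho$ and the constraints are linear.

For sufficiency, \eqref{eq:nondeg} gives $H\succ0$ on $\ker A$. Suppose that along a sequence $0\ne\zeta\to0$, the points $\rho+\zeta$ are feasible and $\Phi(\rho+\zeta)\le\Phi(\rho)$. View $\zeta_T$ and $\zeta_{T^c}$ as vectors in $\cR$ by padding with zeros. By~\eqref{eq:stat},
\[
0\ge\sum_{i\in I}\lambda_i\ip{a_i}{\zeta}+\Big(\Phi(\zeta_{T^c})-\ip{u(\lambda)}{\zeta_{T^c}}\Big)+\tfrac12H[\zeta_T,\zeta_T]+o(\|\zeta\|^2).
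\]
Each $\ip{a_i}{\zeta}$ in the sum is nonnegative, and each $\lambda_i$ is positive. The term in parentheses is eventually at least $\|\zeta_{T^c}\|$, because $2/L<1$. Hence $\ip{a_i}{\zeta}$ for $i\in I$ and $\|\zeta_{T^c}\|$ are all $O(\|\zeta\|^2)$. A limit point of $\zeta/\|\zeta\|$ is then a unit vector in $\ker A$ on which $H$ is nonpositive. This contradiction proves the claim. In particular, the local minimizers are strict and finite in number.

We can now prove part~2. Linear independence of the support vectors gives $|I|\le\min\{n,d\}$. Invertibility of $AH^{-1}A^*$ gives $|I|\le\dim\cR_T=|T|$. Consider the vectors $\zeta\in\cR_T$ with $\zeta_j=t_j\rho_j$ and real $t_j=t_{\pi(j)}$. They form a subspace whose dimension is the number of $\pi$-orbits in $T$. On it, $H[\zeta,\zeta]=(\frac2L-1)\sum_{j\in T}t_j^2|\rho_j|^{2/L}$ is negative definite. So it meets $\ker A$ only at zero, and its dimension is at most $|I|$.

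\subsubsection{Almost every limit is a local minimizer}
By Theorems~\ref{thm:general} and~\ref{thm:dual}, for almost every initialization $\cL\to0$ and $\Theta^\infty$ satisfies~\eqref{eq:second}. Let $T=\supp\rho^\infty$. For $\rho\in\cR_T$ near $\rho^\infty$, define $\Theta(\rho)$ by
\[
\eta_{l,j}=\eta_{l,j}(\Theta^\infty)\,(\rho_j/\rho_j^\infty)^{1/L}\ \ (j\in T),\qquad\eta_{l,j}=0\ \ (j\notin T),\qquad v_l=\overline{U_l}\eta_l,
\]
using the principal root. These parameters are real by Lemma~\ref{lem:normal}, depend smoothly on $\rho$, and represent $\rho$. By Appendix~\ref{app:basic}, $\Theta(\rho^\infty)=\Theta^\infty$ and
\[
\tfrac12\|\Theta(\rho)\|^2-\sum\nolimits_i\lambda_if_i(\Theta(\rho))=\Phi(\rho)-\ip{u(\lambda)}{\rho}.
\]
Let $\zeta\in\ker A$, and let $z$ be the derivative of $\Theta(\rho)$ at $\rho^\infty$ in direction $\zeta$. Then $z\in\cT$. The gradient of $\frac12\|\Theta\|^2-\sum_i\lambda_if_i$ vanishes at $\Theta^\infty$, so differentiating the identity twice gives
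\[
H[\zeta,\zeta]=\|z\|^2-\sum\nolimits_i\lambda_i\nabla^2f_i(\Theta^\infty)[z,z]\ge0.
\]
By the characterization above, this proves part~1.

\subsubsection{Every local minimizer is reached}
When $\cL<1$, let $\hat\rho=\rho/\min_if_i$, which is feasible and converges to $\rho^\infty$. From $\|\Theta\|^2\ge2\Phi(\rho)$ and $\log(1/\cL)\le\min_if_i$, we get
\[
\tilde\gamma(\Theta)\le(2\Phi(\hat\rho))^{-L/2}.
\]
Let $\rho^*$ be a local minimizer and $\Theta^*$ its lift. Choose $\theta>0$ and a closed ball around $\rho^*$ that contains no other stationary point, such that $\Phi\ge\Phi(\rho^*)+\theta$ on the feasible part of its boundary. As $c\to\infty$, we have $\tilde\gamma(c\Theta^*)\to(2\Phi(\rho^*))^{-L/2}$. So for a large $c$, all initializations near $c\Theta^*$ have $\cL<1$, have $\hat\rho$ inside the ball, and satisfy $\tilde\gamma>(2\Phi(\rho^*)+2\theta)^{-L/2}$. Since $\tilde\gamma$ is nondecreasing, $\hat\rho$ never reaches the boundary. Its limit is a stationary point in the ball, so it equals $\rho^*$. This proves part~3.\qed

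\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Start with positive weights. Since $u=(q_1/2+q_2,\,q_1/2)$ is positive, all weights increase, and
\[
\frac{d\rho_1}{d\rho_2}=\frac{\kappa_1}{\kappa_2}\Big(1+2e^{-(\rho_1-\rho_2)/2}\Big).
\]
Write $\eta_{l,j}^2=M_j+d_{l,j}$ with $\sum_ld_{l,j}=0$. The offsets $d_{l,j}$ are conserved. Put $\sigma_j^2=\frac15\sum_ld_{l,j}^2$, and restrict the offsets to a bounded open set on which $\sigma_2^2>\sigma_1^2+1$. Uniformly on this set, as $M_j\to\infty$,
\[
\rho_j^{2/5}=M_j\Big(1-\frac{\sigma_j^2}{2M_j^2}+O(M_j^{-3})\Big),\qquad\kappa_j=\rho_j^2\sum_l\eta_{l,j}^{-2}=\frac{5\rho_j^2}{M_j}\Big(1+\frac{\sigma_j^2}{M_j^2}+O(M_j^{-3})\Big).
\]
Hence $\kappa_j=5\rho_j^{8/5}\big(1+\frac12\sigma_j^2\rho_j^{-4/5}+O(\rho_j^{-6/5})\big)$. On the curve $\rho_1=\rho_2+\rho_2^{1/10}$, this gives
\[
\frac{d\rho_1}{d\rho_2}=1-\tfrac12(\sigma_2^2-\sigma_1^2)\rho_2^{-4/5}+O(\rho_2^{-9/10})<1
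\]
for large $\rho_2$, while the curve has slope greater than one. So for large $C$, the conditions $\rho_1,\rho_2>C$ and $\rho_1<\rho_2+\rho_2^{1/10}$ are preserved by the flow. Together with the conditions on the signs and offsets, they define a nonempty open set of parameters with $\cL<1$.

From this set, the limit satisfies $\rho_1^\infty\le\rho_2^\infty$. Its margin is one, so $\rho_1^\infty=1$. Equation~\eqref{eq:stat} for $j=2$ forces $\lambda_1>0$, so the first constraint is tight and $\rho^\infty=(1,1)$. For small $s>0$, the point $(1+s,1-s)$ is feasible, and by strict concavity it has a smaller value of $\Phi$. The parameters $v_l=((1+s)^{1/5},(1-s)^{1/5})$, $l\in[5]$, show the same for~\eqref{eq:param}.\qed

\end{document}
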